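# A Sharp Noise Threshold for the Alternating Minimization Training Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the criterion used in alternating minimization (AM) training of gated linear regressors, output error plus $\kappa$ times classifier error, produces a network that predicts correctly. Inputs are uniform on $[0,1]^N$, labels carry independent sub-Gaussian noise of variance $\sigma^2$, and the gate selects the nearest of $M$ centers. The outcome is governed by a ratio $\beta$ proportional to $\kappa M^{-2/N}/\sigma^2$. Suppose that $M\to\infty$, that $\beta$ has a positive finite limit, and that the sample size grows faster than $M\log M$. Then there is a critical value $\beta^*\in[1,\infty)$, the same for every continuous target, such that near-minimizers of the criterion are consistent above $\beta^*$ and inconsistent below it. For $N=1$ and Gaussian noise, $\beta^*=1$ and the prediction error is asymptotically uniform with variance $\sigma^2(\sqrt\beta-\beta)_+$. For targets with Lipschitz gradient, suitable $M$, and a sufficiently large constant $\beta$, an AM algorithm with exchange steps attains the minimax rate of uniform convergence in polynomially many operations.

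## 1 Introduction

Networks of local experts approximate a function by dividing its domain among simple regressors [2]. Lemmon and Szymanski [1] trained such a network by minimizing a weighted sum of two errors: the regressor's output error, and the squared distance from the input to the regressor's center. They treated the resulting alternating minimization (AM) as a perturbed linear program and studied its rate of convergence. The criterion combines clusterwise regression [3] with $k$-means. It reappears as modified $K$-plane regression in the work of Manwani and Sastry [4], who pose performance bounds as an open question, and a related criterion is used by Bemporad [5].

The convergence results in [1, 4, 5] concern the training criterion, and they do not show that the network predicts well. During training, a sample chooses its regressor using both its input and its label. In operation, the gate sees only the input. Other analyses do not meet this mismatch. They assume that the data come from a mixture of linear models [6], or score the best of several predictions [7], or estimate the regression function on the same cells that are used for prediction [8].

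This paper examines the trained network as a predictor, for uniform inputs and independent sub-Gaussian noise. It has three principal results.

- In every dimension there is a sharp consistency threshold on the scale $\kappa\asymp\sigma^2M^{2/N}$ (Theorem 1). At any fixed positive level below it, near-minimizers fail for every continuous target, including $f=0$, however fast the sample size grows.
- For smooth targets and weights sufficiently far above the threshold, every network that is stable under a polynomial list of local steps obeys an error bound that gives the minimax rate (Theorem 2). This includes all global minimizers.
- In one dimension with Gaussian noise, the threshold and the limiting law of the error are found exactly (Theorem 3).

The failure has qualitative precedents. Hard assignment biases mixture estimates with a fixed number of components [9]. Self-organizing maps buckle into an extra dimension when its variance is large [10]. In rate distortion theory, a Gaussian coordinate is encoded exactly when its variance exceeds the distortion level [11], and the value $\beta=1$ below is an analogue of that rule. The proofs borrow the tiling argument of quantization theory [12] and the method of showing that optimal centers are well spaced by relocating one of them [13].

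## 2 Problem Statement

Let $\Omega=[0,1]^N$. The training set consists of $R$ independent pairs

$$y_i=f(z_i)+\sigma\xi_i,\qquad i=1,\dots,R, \tag{1}$$

where $z_i$ is uniform on $\Omega$. The noise $\xi_i$ is independent of $z_i$ and has a fixed sub-Gaussian law with mean $0$ and variance $1$.

A network $\Theta$ has $M$ *agents*. Agent $m$ has a center $\omega_m\in\Omega$ and an affine output $\ell_m$. (Affine outputs arise in the model of [1] when a constant coordinate is appended to the input.) Its cost on a sample is

$$D_m(z,y)=(y-\ell_m(z))^2+\kappa\|z-\omega_m\|^2 . \tag{2}$$

Write $D=\min_mD_m$. Minimizing the criterion of [1] over the gating probabilities leaves

$$J_R(\Theta)=\frac1R\sum_{i=1}^R D(z_i,y_i), \tag{3}$$

where $\kappa$ is the ratio of the two error weights used there. The network predicts by the hard choice $\hat y(z)=\ell_k(z)$, where $\omega_k$ is the center nearest to $z$. Ties are broken uniformly at random.

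The quantization constant of the cube is

$$q=\inf_M\; M^{2/N}\min_{\omega_1,\dots,\omega_M}\mathbb E\min_m\|z-\omega_m\|^2 . \tag{4}$$

It is positive, the infimum equals the limit as $M\to\infty$, and $q=1/12$ for $N=1$ [12]. The ratio that governs training is

$$\beta_M=\frac{\kappa\,q\,M^{-2/N}}{N\sigma^2}. \tag{5}$$

It compares the smallest weighted classifier error per input coordinate with the noise variance.

One elementary estimate is used repeatedly. For $(a,v)\neq0$ and $r,s>0$,

$$\operatorname{vol}\{x:\|x\|\le r,\ |a+v^Tx|\le s\|(a,v)\|\}\le C_r\,s . \tag{6}$$

To see this, take $\|(a,v)\|=1$ and $s<1/2$. If $\|v\|\le 1/(4+4r)$ the set is empty. Otherwise it lies in a slab of width $8(1+r)s$.

## 3 Proposed Training Algorithm

Given $\Theta$, assign each sample to an agent of least cost, and let $S_m$ be the set of samples assigned to agent $m$. Two kinds of step are allowed.

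An *AM step* replaces $\omega_m$ by the mean input on $S_m$, and $\ell_m$ by a least squares fit on $S_m$, for every nonempty $S_m$.

An *exchange step* chooses agents $m\ne k$ and a sample $i$, and replaces agents $m$ and $k$ by two new agents.

- The *merged* agent has center $\omega_k$. Its output is the mean label on $S_m\cup S_k$, or zero if that set is empty.
- The *inserted* agent has center $z_i$. Its output is either the constant $y_i$ or one of the current outputs $\ell_j$.

There are $O(M^3R)$ exchange steps. They resemble the split and merge steps of [14].

A network is *$\epsilon$-stable* if no step lowers $J_R$ by more than $\epsilon$. Every global minimizer is $0$-stable.

**Algorithm 1 (AM with exchanges)**

> Choose an initial network $\Theta^{(0)}$ and a tolerance $\epsilon>0$.
>
> **while** some AM step or exchange step lowers $J_R$ by more than $\epsilon$: take such a step and reassign the samples.

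The algorithm returns an $\epsilon$-stable network after at most $J_R(\Theta^{(0)})/\epsilon$ steps.

## 4 Theoretical Results

This section first establishes the threshold and then bounds the error of stable networks.

**Theorem 1** *There is a number $\beta^*\in[1,\infty)$, depending only on $N$ and the law of $\xi$, with the following property. Fix a continuous $f$ and $\sigma>0$. Let $M\to\infty$ with $R/(M\log M)\to\infty$ and $\beta_M\to\beta\in(0,\infty)$. Let the trained networks satisfy $J_R(\Theta_M)\le\min J_R+o_P(1)$, and let $z$ be a new uniform input.*

*(a) If $\beta>\beta^*$, then $\hat y(z)-f(z)\to0$ in probability.*

*(b) If $\beta<\beta^*$, then $\hat y(z)-f(z)$ does not tend to $0$ in probability along any subsequence.*

The proof reduces the problem to one in which the labels are pure noise. Rescale the labels so that $\sigma=1$. Rescale the inputs so that they fill the cube $\Omega_M=[0,M^{1/N}]^N$ of volume $M$. In the *pure noise problem* with weight $t$, agent $m$ has parameters $\theta_m=(a_m,v_m)$, output $\ell_m(z)=a_m+v_m^T(z-\omega_m)$, and cost

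$$D_m(z,\xi)=(\xi-\ell_m(z))^2+t\|z-\omega_m\|^2 . \tag{7}$$

The weight corresponding to $\beta$ is $t=N\beta/q$. Let $F_M(t)$ be the infimum of $\mathbb E D$ over networks of $M$ agents on $\Omega_M$, and let $F(t)=\inf_MF_M(t)$.

**Lemma 1** *We have $F_M(t)\to F(t)$. The function $F$ is continuous and strictly increasing on $(0,\infty)$, and $F(t)-tq$ is nondecreasing with values in $[0,1]$.*

*Consider networks on $\Omega_M$ with at most $(\rho+o(1))M$ agents, where $\rho>0$, along any subsequence. If $D$ converges in law, its limit has mean at least $F(t\rho^{-2/N})$. If the squared distance from $z$ to the nearest center converges in law, its limit has mean at least $q\rho^{-2/N}$.*

**Proof:** Let $k^NM\le M'<(k+1)^NM$. Tile $\Omega_{M'}$ with $k^N$ copies of a network on $\Omega_M$, each stretched by a factor of at most $1+1/k$, and pad with duplicate agents. This gives $F_{M'}(t)\le(1+1/k)^2F_M(t)$, so $F_M(t)\to F(t)$.

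Dropping the output error gives $F(t)\ge tq$. Using zero outputs gives $F(t)\le1+tq$. As an infimum of concave functions, $F$ is concave. Thus $F(t)-tq$ is concave and bounded on $(0,\infty)$, hence continuous and nondecreasing.

For the second part, fix $\delta>0$. Add at most $\delta M$ agents with zero output on a grid, so that every point is within a constant distance $r_\delta$ of one of them. For large $M$, rescaling shows that the enlarged network has mean cost at least $F(t(\rho+2\delta)^{-2/N})$. For every $T$, its cost is at most

$$\min(D,T)+(\xi^2+tr_\delta^2-T)_+ .$$

Let $M\to\infty$, then $T\to\infty$, then $\delta\to0$. The statement about distances follows in the same way from (4). $\square$

Call a sequence of $M$-agent pure noise networks *asymptotically optimal* if

$$\limsup_M\mathbb E\min(D,T)\le F(t)\quad\text{for every }T .$$

For such a sequence $D$ is tight, and every limit law of $D$ has mean $F(t)$.

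**Lemma 2** *Under the assumptions of Theorem 1, form pure noise networks $\tilde\Theta_M$ by subtracting $f(\omega_m)$ from $\ell_m$ and rescaling. Every subsequence has a further subsequence along which, almost surely, $\tilde\Theta_M$ is asymptotically optimal and its output differs from $\hat y(z)-f(z)$ by a quantity tending to $0$ in probability over $z$.*

**Proof:** Work on $\Omega$. For each $\delta>0$ there is a $K_\delta$ with $|f(z)-f(\omega)|\le\delta+K_\delta\|z-\omega\|$. Since $\kappa\to\infty$ and $\kappa/(tM^{2/N})\to1$, the costs of corresponding agents satisfy

$$\big|D_m^{1/2}-\tilde D_m^{1/2}\big|\le\delta+o(1)\min(D_m,\tilde D_m)^{1/2}$$

uniformly over all agents. The correspondence between networks is a bijection. By Minkowski's inequality, $\tilde\Theta_M$ therefore minimizes the empirical pure noise cost up to $o_P(1)$.

Tiled copies of a fixed network have cost at most $C(1+\xi^2)$. Chebyshev's inequality and Lemma 1 then show that the empirical cost of $\tilde\Theta_M$ is at most $F(t)+o_P(1)$.

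The sets $\{\tilde D>s\}$ are intersections of $M$ sets defined by quadratic inequalities, so they form a class of VC dimension $V=O(M\log M)$ [16]. On such a class, empirical and true probabilities differ uniformly by $O_P(\sqrt{V/R})=o_P(1)$ [15]. Integrating over $s\in[0,T]$ gives

$$\mathbb E\min(\tilde D,T)\le F(t)+o_P(1),$$

where the expectation is over a new sample. A diagonal argument over integer $T$ gives the required subsequence.

The two outputs differ by $f(z)-f(\omega_k)$, where $\omega_k$ is the nearest center. This tends to $0$ in probability, because $tM^{2/N}\|z-\omega_k\|^2\le\tilde D$ is tight. $\square$

Define

$$t^*=\inf\{t>0:F(t)=1+tq\},\qquad \beta^*=t^*q/N,$$

with $\inf\emptyset=\infty$. By Lemma 1, $F(t)=1+tq$ for $t>t^*$ and $F(t)<1+tq$ for $t<t^*$.

The next result shows how a network can beat the value $1+tq$ that correct outputs achieve. If all agents are tilted by the same false slope, a noisy sample can move to a neighboring agent whose output is closer to its label. The computation rests on completing a square. With $u=1+\|v\|^2/t$ and $s=(\xi-a)v/(tu)$,

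$$(\xi-a-v^Tx)^2+t\|x\|^2=\frac{(\xi-a)^2}{u}+t\|x-s\|^2+\big(v^T(x-s)\big)^2 . \tag{8}$$

**Proposition 1** *If $\beta=tq/N\le1$, then $F(t)\le1+tq-(1-\sqrt\beta)^2$. In particular $\beta^*\ge1$.*

**Proof:** Fix $q'>q$. Choose $M_0$ centers in $\Omega_{M_0}$ with mean squared nearest distance at most $q'$, and repeat them periodically over $\mathbb R^N$. Let $\Sigma$ be the second moment matrix, over one period, of the vector from the nearest center to $z$. Then $\operatorname{tr}\Sigma\le q'$, so some unit vector $e$ has $e^T\Sigma e\le q'/N$.

Put $u=\beta^{-1/2}$, and give every agent $a=0$ and $v=\sqrt{t(u-1)}\,e$. Serve the sample $(z,\xi)$ by the agent whose center is nearest to $z-s$. The shift $s$ depends only on $\xi$, and a shift does not change an average over a period. By (8), the mean cost is at most

$$1/u+tq'+t(u-1)q'/N .$$

Now keep only a cube of $k^N$ periods. The serving agent is lost with probability tending to $0$ as $k\to\infty$, and the cost is always at most $C(1+\xi^2)$. Letting $k\to\infty$ and $q'\to q$ gives $F(t)\le tq+2\sqrt\beta-\beta$. $\square$

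The next two proofs use a fact about graphs. One can delete at least half of the non-isolated vertices so that each deleted vertex keeps a neighbor. Indeed, two-color a spanning forest of those vertices and delete the larger class.

**Proposition 2** *If $t>t^*$, the output of an asymptotically optimal sequence tends to $0$ in probability.*

**Proof:** Let $m$ be an agent of least cost at $(z,\xi)$, and let $k$ be the gate's choice. Put

$$U=(\xi-\ell_m(z))^2,\qquad X=\|z-\omega_m\|^2,\qquad X_0=\|z-\omega_k\|^2 .$$

These variables are tight. It suffices to consider a subsequence on which they converge jointly in law, to $(\bar U,\bar X,\bar X_0)$. Then $\mathbb E\bar U+t\,\mathbb E\bar X=1+tq$.

For $t'\in(t^*,t)$, the same networks have cost at most $U+t'X$ at weight $t'$. Lemma 1 gives $\mathbb E\bar U+t'\mathbb E\bar X\ge1+t'q$, and subtraction gives $\mathbb E\bar X\le q$. Lemma 1 also gives $\mathbb E\bar X_0\ge q$. Since $\bar X\ge\bar X_0$,

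$$\bar X=\bar X_0\ \text{ a.s.},\qquad \mathbb E\bar X_0=q,\qquad \mathbb E\bar U=1 . \tag{9}$$

Call a center *$\eta$-crowded* if another agent's center is within distance $\eta$. The upper limit of the fraction of crowded centers tends to $0$ with $\eta$. Otherwise, along a subsequence with $\eta_M\to0$, a fixed fraction of the centers could be deleted while changing every nearest distance by at most $\eta_M$. Lemma 1 would then give $\mathbb E\bar X_0>q$.

We now bound $\mathbb P(m\ne k)$. Fix $T,\eta,\tau>0$.

- The probability that $z$ is within $T$ of a crowded center is at most $CT^N$ times the fraction of crowded centers.
- There are at most $C(T,\eta)M$ pairs of uncrowded centers within $2T$ of each other. For each pair, the points whose two squared distances differ by at most $\tau$ lie in a slab of width at most $\tau/\eta$.

By (9), $X-X_0\to0$ in probability. Hence

$$\mathbb P(m\neq k)\le \mathbb P(X>T^2)+CT^N(\text{crowded fraction})+C(T,\eta)\,\tau+o(1).$$

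Let $M\to\infty$, $\tau\to0$, $\eta\to0$ and $T\to\infty$, in this order. It follows that $\mathbb P(m\ne k)\to0$.

The output is therefore tight, and it is independent of $\xi$. Any limit $Y$ of it satisfies $1+\mathbb EY^2=\mathbb E(\xi-Y)^2=\mathbb E\bar U=1$. Thus $Y=0$. $\square$

For the converse, one must exclude networks whose false agents absorb noise during training but are hidden from the gate.

**Proposition 3** *If $t<t^*$, the output of an asymptotically optimal sequence does not tend to $0$ in probability along any subsequence.*

**Proof:** Given a subsequence, pass to a further one on which $D$ converges in law. Measure the distance between agents by $\|\omega_m-\omega_k\|+\|\theta_m-\theta_k\|$. Given $\eta>0$, call an agent *large* if $\|\theta_m\|>\eta^{-1/2}$. Call it *defective* if it is large, or if it is within distance $\eta$ of another agent that is not large.

*Few agents are defective.* We claim that the upper limit of the defective fraction tends to $0$ with $\eta$. Suppose instead that this fraction stays above a positive constant along a subsequence with $\eta=\eta_M\to0$. Delete all large agents. Then delete at least half of the remaining defective agents, so that each keeps a neighbor within distance $\eta$.

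Fix $T$. The inequality $D_m\le T$ forces $\|z-\omega_m\|\le\sqrt{T/t}$ and $|\ell_m(z)|\le|\xi|+\sqrt T$. By (6), the probability that some large agent has cost at most $T$ is $O(\sqrt\eta)$. Any other deleted agent $m$ has a kept neighbor $k$ with

$$|\ell_k(z)-\ell_m(z)|\le\eta(1+\|z-\omega_m\|)+\sqrt\eta .$$

So the deletions do not change the limit law of $D$, whose mean is $F(t)$. This contradicts Lemma 1 with $\rho<1$, because $F$ is strictly increasing.

*Many agents are false.* There are $T,s,\alpha>0$ such that, along a subsequence, $z$ lies with probability at least $\alpha$ within $T$ of the center of an agent with $\|\theta_m\|\ge s$. Otherwise the output of the least-cost agent would tend to $0$ in probability. By Lemma 1, the limit of $D$ would then have mean at least $1+tq>F(t)$.

Fix $\eta\le\min(s,1)$ so small that, for large $M$, the point $z$ is within $T+1$ of a defective agent's center with probability at most $\alpha/3$. The probability that $z$ is within $T+1$ of the boundary tends to $0$. Hence, for some $c>0$, at least $cM$ agents $m$ have both of the following properties: $\|\theta_m\|\ge\eta$, and the unit ball about $\omega_m$ lies in $\Omega_M$ and contains no defective agent's center.

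*The gate selects false agents.* Take such an $m$, and let $B$ be the ball of radius $\eta/8$ about $\omega_m$. On $B$, the gate selects agents centered within $\eta/4$ of $\omega_m$. These agents have bounded parameters and are $\eta$-separated, so there are at most $K=K(\eta)$ of them.

At most one of them has $\|\theta\|<\eta/4$, since two such agents would be within distance $\eta$. That agent is not $m$, and it is selected with probability at most $1/2$ when $z$ is uniform on $B$. Indeed, if its center differs from $\omega_m$, it can win only on a half-space that excludes $\omega_m$. If the centers coincide, the tie is broken at random.

By (6), there is a $c'=c'(\eta)>0$ such that each of the other agents has $|\ell|\le c'$ on at most a fraction $1/(4K)$ of $B$. So the output exceeds $c'$ in absolute value with probability at least $1/4$ on $B$. There are at least $cM$ such balls, and no point lies in more than $K$ of them. Thus $\mathbb P(|\hat y|>c')$ is bounded away from $0$. $\square$

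**Proof of Theorem 1:** Parts (a) and (b) follow from Lemma 2 and Propositions 2 and 3. For (b), note that convergence in probability over the data and $z$ jointly would imply, along a subsequence, convergence in probability over $z$ for almost all data. Proposition 1 gives $\beta^*\ge1$.

Finally, apply Theorem 2 below with $f=0$, $R=M^2$ and $\epsilon=0$. It shows that minimizers are consistent for some finite $\beta$, so (b) forces $\beta^*<\infty$. The proof of Theorem 2 does not use Theorem 1. $\square$

The second theorem is nonasymptotic and needs only local optimality.

**Theorem 2** *There is a constant $C_0$, depending only on $N$ and the law of $\xi$, with the following property. Let $f$ and $\nabla f$ be $\Lambda$-Lipschitz, let $\sigma,\epsilon\ge0$, and let $M\ge2$. Suppose that $R\ge\max\{C_0,\,M(\log R)^{2N+5}\}$ and*

$$\kappa> C_0\big((\sigma^2+M\epsilon)M^{2/N}+\Lambda^2\log M\big). \tag{10}$$

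*Then, with probability at least $1-2/R$, every $\epsilon$-stable network satisfies*

$$\sup_{z\in\Omega}|\hat y(z)-f(z)|\le C_0\Big(\Lambda M^{-2/N}+\sigma\sqrt{\tfrac{M\log R}{R}}+\sqrt{M\epsilon}\Big). \tag{11}$$

For the proof, rescale the inputs to $\Omega_M$ and divide the labels by $\sqrt t$, where $t=\kappa M^{-2/N}$. The cost becomes

$$D_m=(y-\ell_m(z))^2+r_m^2,\qquad r_m=\|z-\omega_m\|.$$

Let $\nu$ give mass $M/R$ to each sample. In the new units:

- the noise level is $\bar\sigma=\sigma/\sqrt t$;
- $f$ has Lipschitz constant $\lambda=\Lambda/\sqrt\kappa$;
- $\nabla f$ has Lipschitz constant $b=\Lambda M^{-2/N}/\sqrt t\le\lambda$;
- no step lowers $\int D\,d\nu$ by more than $\tau=M\epsilon/t$.

By (10),

$$\bar\sigma^2+\tau+\lambda^2\log M\le\gamma^2, \tag{12}$$

where $\gamma=C_0^{-1/2}$ will be taken small. Below, $c$ and $C$ denote positive constants that depend only on $N$ and the law of $\xi$, and not on $\gamma$. Put

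$$W=1+|\xi|,\qquad \zeta=\sqrt{M\log R/R},$$

and let $\nu_0$ be the product of Lebesgue measure on $\Omega_M$ and the law of $\xi$.

**Lemma 3** *Fix an integer $K$. With probability at least $1-2/R$,*

$$\Big|\int\varphi\,d\nu-\int\varphi\,d\nu_0\Big|\le C_K\zeta \tag{13}$$

*for every function $\varphi(z,\xi)$ with these three properties: it vanishes for $z$ outside some ball of radius $K$; it satisfies $|\varphi|\le W^{2N+4}$; and each set $\{\pm\varphi>s\}$, $s>0$, is a Boolean combination of at most $K$ polynomial inequalities of degree at most $K$.*

**Proof:** These level sets belong to a class of bounded VC dimension. The relative deviation inequality [15, Theorem 5.1] gives, with probability at least $1-1/R$,

$$|\mathbb P_R(H)-\mathbb P(H)|\le C_K\big(\sqrt{\mathbb P(H)\log R/R}+\log R/R\big)$$

for every set $H$ in the class, where $\mathbb P_R$ is the empirical measure. Also, with probability at least $1-1/R$, every sample has $W\le W_0=C\sqrt{\log R}$.

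A level set at height $s$ has probability at most $(C_K/M)\,\mathbb P(W^{2N+4}>s)$. Integrate the deviation bound over $0<s<W_0^{2N+4}$ and multiply by $M$. The result is at most $C_K(\zeta+\zeta^2W_0^{2N+4})$, which is $O(\zeta)$ by the assumption on $R$. Larger heights contribute nothing under $\nu$ and $O(1/R)$ under $\nu_0$. $\square$

Assume (13) from now on. Lemma 4 uses (13) only through the smallness of its right side, which holds for large $R$. Its constants therefore do not depend on $K$, and $K$ can be fixed afterward in terms of them.

Every unit ball $B$ satisfies $\int_BW^{2N+4}d\nu\le C$. Summing over a grid of such balls gives

$$\int W^{2N+4}(1+r_m)^{-N-1}\,d\nu\le C . \tag{14}$$

For an affine function $p$, write $\|p\|_m=\|(p(\omega_m),\nabla p)\|$. Let $\bar\ell_m$ be the least squares fit on $S_m$.

**Lemma 4** *In a stable network the centers are $c$-separated, and every point of $\Omega_M$ is within $C$ of a center. For every $m$ and every affine $p$,*

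$$\int_{S_m}p^2\,d\nu\ge c\|p\|_m^2,\qquad \|\ell_m-\bar\ell_m\|_m\le C\sqrt\tau,\qquad \|\ell_m-f(\omega_m)\|_m\le C\gamma . \tag{15}$$

**Proof:** Let $G$ be the largest value of $\int(D-D_{\rm new})_+\,d\nu$ over all agents that an exchange step may insert. Let $\rho$ be the largest distance from a point of $\Omega_M$ to its nearest center.

*Gain from filling a hole.* A volume count gives $\rho\ge c_0$ for a constant $c_0\in(0,1]$. Consider the samples with $|\xi|\le2$ that lie within $c_0/8$ of a point attaining $\rho$. By (13), they have mass at least $c$. Insert an agent at one of them, with its label as a constant output. On these samples,

$$D\ge(7\rho/8)^2,\qquad D_{\rm new}\le(c_0/4)^2+(4\bar\sigma+\lambda)^2\le\rho^2/4 .$$

Hence

$$G\ge c\rho^2\ge c\,c_0^2 . \tag{16}$$

*Gain from copying an agent.* Cover space by a bounded number of cones with apex $\omega_m$ and angular diameter at most $\pi/4$. Among the samples of $S_m$ in one cone with $r_m>r$, let $z_i$ be nearest to $\omega_m$. Inserting $(z_i,\ell_m)$ lowers the cost of each of these samples by at least $(\sqrt2-1)r^2$. Therefore

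$$\nu(S_m\cap\{r_m>r\})\le CG/r^2 . \tag{17}$$

Integrating over $r$, and using $r_m\le\sqrt N M^{1/N}$, gives

$$\int_{S_m}r_m\,d\nu\le C\sqrt{G\,\nu(S_m)},\qquad \int_{S_m}r_m^2\,d\nu\le\nu(S_m)+CG\log M . \tag{18}$$

*Loss from merging.* Put $H_m=\int_{S_m}(\bar\sigma^2\xi^2+\lambda^2r_m^2)\,d\nu$. Take $m\ne k$, and let $\eta=\|\omega_m-\omega_k\|$. Let $D'$ equal the merged agent's cost on $S_m\cup S_k$, and $D$ elsewhere. After an exchange, the cost is at most

$$\min(D',D_{\rm new})\le D+(D'-D)_+-(D-D_{\rm new})_+ .$$

The merged agent's total output error is at most that of the constant $f(\omega_k)$, which is at most $C(H_m+H_k+\eta^2\nu(S_m))$. The squared distance increases only on $S_m$, and there by at most $2\eta r_m+\eta^2$. Stability and (18) now give

$$G\le\tau+C\Big(H_m+H_k+\eta^2\nu(S_m)+\eta\sqrt{G\,\nu(S_m)}\Big). \tag{19}$$

*A bound on $G$.* Since $\int W^2d\nu\le CM$, at least $3M/4$ agents satisfy $\int_{S_m}W^2d\nu\le C$. Two of them have centers within $C$ of each other. For these two, (12) and (18) give $H_m+H_k\le C\gamma^2(1+G)$. So (19) implies $G\le C+C\gamma^2G+C\sqrt G$. For small $\gamma$ this gives $G\le C$, and then $\rho\le C$ by (16).

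*Separation and mass.* For every $m$, (17) now gives $\nu(S_m)\le C$. We also have

$$W^2\le(1+r_m)+W^{2N+4}(1+r_m)^{-N-1}.$$

Together with (12), (14) and (18), this gives $H_m\le C\gamma^2$. For small $\gamma$, (16) and (19) then force

$$\|\omega_m-\omega_k\|\sqrt{\nu(S_m)}\ge c\qquad\text{for all }k\ne m .$$

Thus the centers are separated. Every closed Voronoi cell meets another, so every center has another within $2\rho$. Thus also $\nu(S_m)\ge c$.

*The bounds (15).* By (17), at least half of the mass of $S_m$ lies within a constant distance of $\omega_m$. By (6) and (13), the part of that ball where $|p|\le s\|p\|_m$ has mass at most $Cs+C_K\zeta$. A small constant $s$ gives the first bound.

The AM step lowers the total cost by at least $\int_{S_m}(\ell_m-\bar\ell_m)^2d\nu$. This integral is therefore at most $\tau$, which gives the second bound. Finally, least squares is an orthogonal projection, so

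$$\int_{S_m}(\bar\ell_m-f(\omega_m))^2d\nu\le\int_{S_m}(y-f(\omega_m))^2d\nu\le2H_m .$$

This gives the third bound. $\square$

**Proof of Theorem 2:** We show that labels influence the assignments only in a thin layer around the cell boundaries, and that the resulting bias is a small multiple of the error already present.

Let $T_m$ be the tangent plane of $f$ at $\omega_m$, so that $|f-T_m|\le br_m^2$. Put

$$\mathcal E=b+\max_m\|\ell_m-T_m\|_m .$$

By (15), $\mathcal E\le C\gamma\le1$. The error $e_m=\ell_m-f$ satisfies $|e_m|\le\mathcal E(1+r_m)^2$.

Take a sample in $S_m$ whose nearest center is $\omega_k$. Then $r_k\le C$ and $r_m^2\le D_m\le D_k\le CW^2$, so

$$1+r_m\le CW . \tag{20}$$

The inequality $D_m\le D_k$ also gives

$$r_m^2-r_k^2\le e_k^2+2\bar\sigma|\xi|\,(|e_k|+|e_m|)\le C\mathcal EW^3 .$$

Let $\Delta(z)$ be the difference between the two smallest of the numbers $r_j^2$, and let $V_m$ be the open Voronoi cell of $\omega_m$. The last display shows that every sample in the symmetric difference $S_m\triangle V_m$ lies in

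$$Z=\{\Delta(z)\le C\mathcal EW^3\}.$$

On a unit ball $B$, only a bounded number of centers can be nearest or second nearest, and these centers are $c$-separated. For each $\xi$, the set $Z\cap B$ is therefore covered by a bounded number of slabs of width $C\mathcal EW^3$. By (13),

$$\int_{Z\cap B}W^{N+3}d\nu\le C(\mathcal E+\zeta).$$

Inequality (20) also holds on $V_m$. Summing over a grid of unit balls gives

$$\int_{S_m\triangle V_m}|\xi|(1+r_m)\,d\nu\le C\int_ZW^{N+3}(1+r_m)^{-N-1}d\nu\le C(\mathcal E+\zeta). \tag{21}$$

Now let $p=\bar\ell_m-T_m$. The cell $V_m$ has bounded diameter and a bounded number of faces, and $\xi$ has mean zero. So (13) gives

$$\Big|\int_{V_m}\xi p\,d\nu\Big|\le C\zeta\|p\|_m .$$

By (14) and (20), $\int_{S_m}|f-T_m|\,|p|\,d\nu\le Cb\|p\|_m$. Combining these bounds with (15), (21) and the normal equations,

$$c\|p\|_m^2\le\int_{S_m}p^2\,d\nu=\int_{S_m}(f-T_m+\bar\sigma\xi)\,p\,d\nu\le C\|p\|_m\,(b+\bar\sigma\zeta+\bar\sigma\mathcal E).$$

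The second bound in (15) now yields

$$\mathcal E\le C(b+\bar\sigma\zeta+\sqrt\tau)+C\gamma\,\mathcal E .$$

For small $\gamma$, the last term can be absorbed on the left. Every point is within $C$ of the center chosen by the gate, so $|\hat y-f|\le C\mathcal E$ everywhere. Multiplying by $\sqrt t$ gives (11). $\square$

To obtain a rate, fix $f$ and $\sigma>0$, and choose

$$M=\big\lceil(R/\log R)^{N/(N+4)}\big\rceil,\qquad \epsilon=\sigma^2/R,\qquad \kappa=C_1\sigma^2M^{2/N},$$

for any constant $C_1\ge3C_0$. The assumptions of Theorem 2 hold for large $R$, and the uniform error is $O\big((\log R/R)^{2/(N+4)}\big)$ with probability at least $1-2/R$. This is the minimax rate of uniform convergence for twice differentiable targets under Gaussian noise [17].

Started from zero outputs and arbitrary centers, Algorithm 1 has $J_R(\Theta^{(0)})\le R^{-1}\sum_iy_i^2+\kappa N$. It therefore stops after $O_P(RM^{2/N})$ steps, each of which takes polynomially many arithmetic operations.

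## 5 Exactly Solvable Example

For one input and Gaussian noise, the tilted network of Proposition 1 is asymptotically optimal, and every near-minimizer has the same limiting error law. Here $\beta_M=\kappa/(12\sigma^2M^2)$.

**Theorem 3** *Let $N=1$ and let $\xi$ be Gaussian. Then $\beta^*=1$. Under the assumptions of Theorem 1, $\hat y(z)-f(z)$ converges in law to the centered uniform distribution with variance*

$$\sigma^2\big(\sqrt\beta-\beta\big)_+ . \tag{22}$$

**Proof:** Consider the pure noise problem with $\beta\le1$ and $t=12\beta$. The lower bound is a duality argument. Give a sample the price $h(\xi)=\sqrt\beta\,(\xi^2+3)$, and let $g_m=(h-D_m)_+$ be the surplus of agent $m$. Put

$$u=1+v_m^2/t,\qquad w_m=u\sqrt\beta,\qquad X=\xi^2-(\xi-a_m)^2/w_m .$$

By (8), $h-D_m$ is a parabola in $z$ with leading coefficient $-12\sqrt\beta\,w_m$ and maximum $3\sqrt\beta\,(1+X/3)$. Since $\int(H-Ax^2)_+dx=\frac43H_+^{3/2}A^{-1/2}$,

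$$\mathbb E_\xi\int_{\mathbb R}g_m\,dz=2\sqrt\beta\;\Psi(a_m,w_m),\qquad \Psi(a,w)=w^{-1/2}\,\mathbb E\,(1+X/3)_+^{3/2}.$$

The inequality $(1+X/3)_+^{3/2}\le e^{X/2}$ gives

$$\Psi(a,w)\le\int\frac{e^{-(\xi-a)^2/(2w)}}{\sqrt{2\pi w}}\,d\xi=1 . \tag{23}$$

Equality requires $X\equiv0$, that is, $(a,w)=(0,1)$.

Number the agents by increasing center. For any nonnegative sequence,

$$\sum_mg_m-\max_mg_m\ge\sum_{m<M}\min(g_m,g_{m+1}),$$

as one sees by charging each pair to its member farther from the maximizing index. Also $\min(D,h)=h-\max_mg_m$ and $\mathbb Eh=4\sqrt\beta$. Since $z$ is uniform on $[0,M]$,

$$\mathbb E\min(D,h)\ge2\sqrt\beta+\frac{2\sqrt\beta}{M}\sum_m\big(1-\Psi(a_m,w_m)\big)+\sum_{m<M}\mathbb E\min(g_m,g_{m+1}). \tag{24}$$

Thus $F(12\beta)\ge2\sqrt\beta$, and Proposition 1 gives equality. At $\beta=1$ this value equals $1+tq$, so $\beta^*=1$. The case $\beta>1$ of (22) now follows from Theorem 1.

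Let $\beta\le1$. By Lemma 2, it suffices to treat an asymptotically optimal sequence. Since $\min(D,h)\le\min(D,T)+(h-T)_+$, the left side of (24) has upper limit at most $2\sqrt\beta$. Both of the last two terms in (24) therefore tend to $0$.

*Parameters.* On the region $w\ge\sqrt\beta$, the function $\Psi$ is continuous. It also vanishes at infinity: $\Psi\le Cw^{-1/2}$, and for bounded $w$ dominated convergence applies as $|a|\to\infty$. Its only maximizer is $(0,1)$. Hence all but $o(M)$ agents satisfy, uniformly,

$$a_m=o(1),\qquad |v_m|=v^*+o(1),\qquad v^*=\sqrt{12(\sqrt\beta-\beta)} . \tag{25}$$

*Spacing.* An agent with $a_m=0$ and $|v_m|=v^*$ has

$$g_m(z,0)=12\sqrt\beta\,\big(\tfrac14-(z-\omega_m)^2\big)_+ .$$

Fix $\eta>0$, and suppose that two consecutive agents satisfy (25) and have centers at most $1-\eta$ apart. By continuity, both surpluses exceed some $c(\eta)>0$ when $\xi$ is near $0$ and $z$ is near the midpoint. The pair then contributes at least $c'(\eta)/M$ to (24). So only $o(M)$ gaps are shorter than $1-\eta$. The gaps sum to at most $M$, and therefore

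$$\sum_{m<M}|\omega_{m+1}-\omega_m-1|=o(M).$$

It follows that all but $o(M)$ of the length of $[0,M]$ is covered by cells that extend $\frac12+o(1)$ on each side of their centers. On these cells the output is $\pm v^*(z-\omega_m)+o(1)$. Its limit law is uniform on $[-v^*/2,v^*/2]$, which has variance $\sqrt\beta-\beta$. Restoring $\sigma$ gives (22). $\square$

Below the threshold, the trained network is thus the target plus a sawtooth. The variance of the sawtooth is largest at $\beta=1/4$, where it equals one quarter of the noise variance.

## 6 Discussion

This paper has shown that, for uniform inputs and independent sub-Gaussian noise, the weighting of the two errors in the AM criterion has a critical level of order $\sigma^2M^{2/N}$. At a fixed positive fraction of that level, accurate optimization produces an inconsistent network. At a sufficiently large multiple of it, and for smooth targets, AM with exchanges gives a rate-optimal network in polynomially many operations. The value $\beta=1$ is the weighting that divides the output error by the noise variance and the classifier error by its optimal value per coordinate. For one input and Gaussian noise, this natural choice is exactly critical.

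Several questions remain open.

- For $N\ge2$, only $1\le\beta^*<\infty$ is proved.
- The weight required in Theorem 2 may exceed the critical weight by a constant factor.
- The regime $\beta_M\to0$, which includes noisy data with $\kappa$ held fixed, is not covered. The limit (22) vanishes as $\beta\to0$, so inconsistency should not be inferred there.
- The negative results concern near-minimizers used with the hard gate. A soft gate, or a refit of the agents on the gate's cells after training, gives a different estimator. So does the barrier criterion of [1] at a finite barrier parameter, and it would be useful to know whether the barrier moves the threshold.
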